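\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\TTT}{\mathcal{T}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Expect}{\mathbb{E}}
\newcommand{\Piid}{\mathbb{P}^{\mathrm{iid}}}
\newcommand{\Pexch}{\mathbb{P}^{\mathrm{exch}}}
\newcommand{\Pconf}{\mathbb{P}^{\mathrm{conf}}}

\title{Conformal martingales with feedback are universal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A conformal martingale tests the hypothesis of randomness (that the observations are IID) by betting on conformal p-values. Vovk asked how much is lost by testing in this way, and bounded the loss by a factor polynomial in $N$ for $N$ binary observations. This paper shows that nothing is lost, in any observation space, once the nonconformity measure is randomized and allowed to depend on the past p-values. Such feedback leaves the p-values independent and uniform. With it, the upper conformal probability of every event determined by $N$ observations is exactly its upper IID probability. Of the order of $N^2$ observations suffice to approach this value and may be necessary, while permutation tests at a fixed significance level are asymptotically reproduced without delay. For an infinite horizon, we characterize the alternatives that can be detected and, for regular alternatives, find the best exponential rate of growth. Without feedback, the equality fails by an arbitrarily large factor.
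\end{abstract}

\section{Introduction}

Conformal martingales \cite{VNG,Book} are the standard tool for testing online that the observations are IID. They work in two stages. A nonconformity measure turns the observations into p-values, which are independent and uniform under the null hypothesis, and a gambler then bets against these p-values. Some such reduction of the data is needed, since in the filtration of the observations themselves there are no useful test martingales \cite{Vovk21,RRLK}. Two questions arise about any class of conformal martingales.
\begin{itemize}
\item \textbf{Validity}: are the p-values independent and uniform when the observations are IID?
\item \textbf{Efficiency}: can the gambler achieve everything that an unrestricted test of randomness can?
\end{itemize}

Vovk \cite{Vovk21} made the second question precise. For a critical region $E$ he compared its size $\Piid(E)$ with its upper conformal probability, the smallest initial capital that a conformal martingale can turn into 1 whenever $E$ happens. For $E\subseteq\{0,1\}^N$ he showed that the latter lies between $\Piid(E)$ and $1.5N^{1.5}\Piid(E)$. He asked for exact bounds, and for the removal of the restrictions to binary observations and a finite horizon.

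Later results on efficiency concern particular alternatives. Binary changepoint and Markov alternatives are treated in \cite[Chapter~9]{Book}. Lardy and P\'erez-Ortiz \cite{LP} prove log-optimality against alternatives under which the p-values are independent of the multiset of observations. Bhattacharyya and Ramdas \cite{BR} obtain first-order optimal delays in detecting a change from one unknown distribution to another. On the negative side, a fixed nonconformity measure can be blind to large changes \cite{HS}. The choice of the best nonconformity measure for a given alternative is posed as an open problem in \cite{Vovk24}. (The known universality of conformal \emph{prediction}, for which see \cite{Vovk25}, is a different matter: it concerns one new observation.)

This paper answers the question of efficiency for a slightly wider class of conformal martingales. The gambler has always been allowed to choose the next bet by looking at the past p-values. We let the next nonconformity measure be chosen in the same way, and we let it use random tags attached to the observations. Each p-value is still computed by the usual formula. The idea of feeding past ranks back into the score is not new: Bhattacharyya and Ramdas \cite{BR} use it to learn a likelihood ratio. What is new is that feedback makes conformal testing universal.

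Section~\ref{sec:feedback} gives the definitions and checks validity, and Section~\ref{sec:code} describes the construction behind all our positive results. Section~\ref{sec:probability} proves the main result: for every measurable space $\Z$ and every event $E\subseteq\Z^N$,
\[
  \Pconf(E)=\Piid(E).
\]
Here the martingale may continue to bet after step $N$, and it must succeed whatever the later observations are. We also determine, to within a constant factor, how long it may need to continue. Section~\ref{sec:infinite} removes the horizon. Section~\ref{sec:growth} solves the problem of \cite{Vovk24}, to first order, for our class and regular alternatives. Appendix~\ref{sec:nofeedback} shows that feedback cannot be dropped.

The construction borrows two ideas. It makes a conformal p-value behave like the p-value of a Monte Carlo permutation test \cite{Dwass}. Its analysis classifies competing sequences by the place where they branch off the true one, as is usual for random tree codes (see, e.g., \cite{SM}).

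\section{Conformal martingales with feedback}
\label{sec:feedback}

Let $\Z$ be a measurable space. We write $[n]:=\{1,\dots,n\}$ and $(n)_k:=n!/(n-k)!$. Each observation $z_n\in\Z$ receives a \emph{tag} $\xi_n=(\xi_n^{(0)},\xi_n^{(1)},\dots)$, and $x_n:=(z_n,\xi_n)$ is the \emph{tagged observation}. The components of the tags and further numbers $\theta_1,\theta_2,\dots$ are uniform on $[0,1)$ and independent, of each other and of the observations. For a fixed $z\in\Z^\infty$, the notation $\Prob_z$ refers to these random numbers only.

A \emph{nonconformity measure with feedback} is a sequence of measurable functions $A_n$ mapping $u\in[0,1]^{n-1}$ and $n$ tagged observations to $n$ real numbers (scores). For each $u$ the function $A_n(u;\cdot)$ must be equivariant: permuting the tagged observations permutes their scores in the same way. The p-values are defined recursively by
\begin{equation}\label{eq:p}
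\begin{gathered}
  (\alpha_1,\dots,\alpha_n):=A_n(p_1,\dots,p_{n-1};x_1,\dots,x_n),\\
  p_n:=\frac{|\{i:\alpha_i>\alpha_n\}|+\theta_n|\{i:\alpha_i=\alpha_n\}|}{n}.
\end{gathered}
\end{equation}
A \emph{betting martingale} is a measurable $F:[0,1]^*\to[0,\infty)$ with $\int_0^1F(u,v)\,\mathrm{d}v=F(u)$ for all $u\in[0,1]^*$. The process $S_n:=F(p_1,\dots,p_n)$ is a \emph{conformal martingale with feedback}. If $A_n$ ignores both $u$ and the tags, we recover the conformal martingales of \cite{Vovk21}. Outside the appendix, feedback is always allowed, and we usually omit the words ``with feedback''.

The usual argument for validity \cite{Vovk02} survives the change of definition.

\begin{proposition}\label{prop:validity}
Fix tagged observations $x_1,\dots,x_n$, an integer $k\in\{0,\dots,n\}$, and $u\in[0,1]^k$. Put the $x_i$ in a uniformly random order, set $(p_1,\dots,p_k):=u$, and compute $p_{k+1},\dots,p_n$ by \eqref{eq:p}. Then $p_{k+1},\dots,p_n$ are independent and uniform on $[0,1]$.
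\end{proposition}

\begin{proof}
We use induction on $n$, the case $n=k$ being trivial. Let $J$ be the index of the element placed last. Given $J$, the others are in a uniformly random order, so $(p_{k+1},\dots,p_{n-1})$ is uniform on the cube. In particular, it is independent of $J$. Now condition on this vector. By equivariance, each $x_i$ has a score at step $n$ that does not depend on the order. Since $J$ is still uniform on $[n]$, the number $p_n$ is uniform on $[0,1]$.
\end{proof}

Taking $k=0$, we see that the p-values are independent and uniform whenever the observations are exchangeable. Then $S$ is a martingale in the filtration of the p-values, and Ville's inequality and the guarantees of \cite{Vovk21} for the CUSUM and Shiryaev--Roberts procedures all apply to it.

The case $k>0$ has a different use. It limits the speed at which the later observations can discredit the order of the earlier ones.

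\begin{lemma}\label{lem:speed}
If the distribution of $(z_1,\dots,z_n)$ is invariant under the permutations of the positions $k+1,\dots,n$, then every conformal martingale satisfies
\[
  \Expect(S_n\mid p_1,\dots,p_k)\le\binom nk S_k.
\]
\end{lemma}

\begin{proof}
Let $\phi(u;x_1,\dots,x_n)$ be the mean of $F(u,p_{k+1},\dots,p_n)$ over $\theta_{k+1},\dots,\theta_n$ when the first $k$ p-values are set to $u$. By Proposition~\ref{prop:validity}, the sum of $\phi$ over all orderings of the $x_i$ is $n!F(u)$. Since $\phi$ is nonnegative and symmetric in $x_1,\dots,x_k$, its average over the permutations of the last $n-k$ positions is at most $\binom nkF(u)$. These permutations preserve the joint distribution of $(p_1,\dots,p_k)$ and $(x_1,\dots,x_n)$.
\end{proof}

\section{Coding the order of the observations}
\label{sec:code}

A set of $j$ objects has $j!$ orderings, and there are $j!$ possible sequences of conformal ranks. In the absence of ties the ranks are therefore a code for the order, and feedback lets the nonconformity measure read this code. It does not know which observation came last, but for each of the $j$ possibilities it can recover the order of the rest. It thus sees $j$ candidate orderings, one of them true, and can apply any test to each. We will make the false candidates behave like random permutations.

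\subsection*{Schemes}

A \emph{path} of length $j$ is an element $\rho$ of $[1]\times\dots\times[j]$. A \emph{scheme} assigns to each $j$ and each path of length $j-1$ a \emph{quota} $a_j\in[j]$ and a measurable set $G_j\subseteq\Z^j$ of \emph{suspicious} sequences. Step $i$ of a path is a \emph{hit} if $\rho_i\le a_i$ and a \emph{miss} otherwise. We require $a_j$ and $G_j$ to depend on the path only through its \emph{pattern} of hits and misses. A step is \emph{idle} if $a_j=j$ and $G_j=\emptyset$. Along a path we set
\[
  b_i:=\begin{cases}a_i&\text{at a hit}\\ i-a_i&\text{at a miss,}\end{cases}
  \qquad
  c_j:=\prod_{i=1}^j\frac{i}{b_i}\ge1.
\]
The number of paths of length $j$ with a given pattern is $\prod_{i\le j}b_i=j!/c_j$.

Assume that the components $\xi^{(0)}$ of the tags are all different (on the remaining null set, let all scores be 0). We define the \emph{code} $r(x_1,\dots,x_j)$, a path extending $r(x_1,\dots,x_{j-1})$, by recursion on $j$, maintaining the following property.
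\begin{quote}
(B) For each set $B$ of $j$ tagged observations, $r$ is a bijection from the orderings of $B$ onto the paths of length $j$.
\end{quote}
Take such a set $B$ and a path $\rho$ of length $j-1$. For each $x\in B$, exactly one ordering of $B\setminus\{x\}$ has code $\rho$. Appending $x$ to it gives a \emph{candidate}. Arrange the $j$ candidates as follows.
\begin{enumerate}
\item List the suspicious candidates before the others, ordering each group by the component $\xi^{(0)}$ of the last element.
\item Cut the list into a top block of size $a_j$ and a bottom block of size $j-a_j$.
\item Rotate each block cyclically by $\lfloor b\chi(B)\rfloor$ places, where $b$ is the size of the block and
$\chi(B):=\sum_{(z,\xi)\in B}\xi^{(j)}\bmod1$.
\end{enumerate}
The code of a candidate is $\rho$ followed by its final position. Property (B) is preserved.

The nonconformity measure of the scheme reads $\rho_i:=\max(1,\lceil ip_i\rceil)$, $i<j$, from the past p-values. It gives each $x\in B$ a score equal to minus the position of the candidate ending in $x$. This is measurable and equivariant. By induction, almost surely,
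\[
  p_j=\frac{r_j-1+\theta_j}{j},
  \qquad\text{where }(r_1,\dots,r_j):=r(x_1,\dots,x_j).
\]
A gambler who stakes everything on a hit at step $j$, i.e., on $p_j\le a_j/j$, multiplies the capital by $j/a_j$ if the hit occurs.

\subsection*{The probability of a miss}

Fix $z\in\Z^\infty$. A \emph{word} is a finite sequence $\tau=(\tau_1,\dots,\tau_j)$ of distinct positive integers, its \emph{letters}. We identify it with $(x_{\tau_1},\dots,x_{\tau_j})$. Let $\TTT_j$ be the $\sigma$-algebra generated by the components $0,\dots,j$ of all tags. The code of a word of length $j$ is $\TTT_j$-measurable, and the block in which the word is placed is $\TTT_{j-1}$-measurable.

\begin{lemma}\label{lem:three}
Given $\TTT_{j-1}$, the position of a word of length $j$ is uniform in its block. The positions of up to three such words with different sets of letters are conditionally independent.
\end{lemma}

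\begin{proof}
Up to three different 0--1 vectors with exactly $j$ ones are linearly independent. Indeed, the coefficients of a linear relation would sum to 0, and no three vertices of a cube are collinear. So all nontrivial Fourier coefficients of the joint distribution of the corresponding numbers $\chi(B)$ vanish, and these numbers are independent and uniform. They are also independent of $\TTT_{j-1}$.
\end{proof}

The next lemma is the core of the paper. Fix a path $\rho$ of length $j-1$, and let $G$ be the set of permutations $\tau$ of $[j]$ with $(z_{\tau_1},\dots,z_{\tau_j})\in G_j$. Let $g_k$ be the largest, over $\tau\in G$, proportion of elements of $G$ among the $(j-k)!$ permutations that share their first $k$ letters with $\tau$.

\begin{lemma}\label{lem:key}
Suppose $(z_1,\dots,z_j)\in G_j$. Let $K\in[j-1]$ satisfy $b_i\ge2K$ for $j-K<i<j$, and let
\[
  \mu\ge jc_{j-1}g_0,
  \qquad
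  \nu\ge j\sum_{k=1}^{j-K-1}\frac{c_{j-1}}{c_k}\,\frac{g_k}{\binom jk}.
\]
If $a_j>K+\mu+\nu$, then
\[
  \Prob_z\bigl((r_1,\dots,r_{j-1})=\rho,\ r_j>a_j\bigr)\le\frac{c_{j-1}}{(j-1)!}\,\Delta,
  \quad
  \Delta:=\frac{(\mu+\nu)(2+\nu)}{(a_j-K-\mu-\nu)^2}.
\]
Hence the probability that the pattern of $\rho$ occurs and is followed by a miss is at most $\Delta$.
\end{lemma}

\begin{proof}
We enlarge the event that a word follows $\rho$ to an event whose probability is known exactly. Let $\sigma$ be a word of length $i<j$. Call it \emph{live} if its first $i-1$ letters have code $(\rho_1,\dots,\rho_{i-1})$ and it is placed in the block containing $\rho_i$. A live word \emph{passes} if its position is $\rho_i$. Any other word passes if its own independent auxiliary coin, with probability $1/b_i$ of heads, lands heads. For a permutation $\tau$ of $[j]$, let $V_\tau$ be the event that its prefixes of lengths $1,\dots,j-1$ all pass. This happens whenever the code of $\tau$ begins with $\rho$.

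Condition on $\TTT_{i-1}$ and on the coins of the shorter words. Each word of length $i$ then passes with probability $1/b_i$. By Lemma~\ref{lem:three}, up to three different words pass independently, unless two of them are live and have the same set of letters. In that case they cannot both pass, by (B). Therefore
\begin{equation}\label{eq:tree}
  \Prob_z(V_\tau\cap V_{\tau'}\cap V_{\tau''})\le\prod_{i<j}b_i^{-d_i},
\end{equation}
where $d_i$ is the number of different prefixes of length $i$ among $\tau,\tau',\tau''$. Say that two permutations \emph{merge} if, for some $i<j$, their prefixes of length $i$ are different but have the same set of letters. Equality holds in \eqref{eq:tree} if no two of $\tau,\tau',\tau''$ merge.

Let $k(\tau,\tau')$ be the length of the longest common prefix of $\tau$ and $\tau'$, and put $w(\tau,\tau'):=\prod_{k(\tau,\tau')<i<j}b_i^{-1}$. For $\tau\in G$ and $k<j$,
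\begin{equation}\label{eq:branch}
  \sum_{\tau'\in G:\,k(\tau,\tau')=k}w(\tau,\tau')
  \le g_k(j-k)!\,\frac{c_{j-1}}{c_k}\frac{k!}{(j-1)!}
  =j\,\frac{c_{j-1}}{c_k}\frac{g_k}{\binom jk}.
\end{equation}
The value $k=j-1$ is impossible. For $k=j-m$ with $2\le m\le K$, the same sum is at most $m!/(2K)^{m-1}\le2^{1-m}$. Adding $w(\tau,\tau)=1$, we obtain
\begin{equation}\label{eq:near}
  \sum_{\tau'\in G:\,k(\tau,\tau')\ge1}w(\tau,\tau')\le2+\nu.
\end{equation}

Let $\iota\in G$ be the identity permutation. Let $G'$ consist of the $\tau\in G$ that do not merge with $\iota$ and have $k(\iota,\tau)<j-K$, and put $X:=\sum_{\tau\in G'}1_{V_\tau}$. We condition on $V_\iota$, an event of probability $c_{j-1}/(j-1)!$. Each $V_\tau$, $\tau\in G'$, then has probability exactly $w(\iota,\tau)$, so the mean of $X$ is at most $\mu+\nu$ by \eqref{eq:branch}. By \eqref{eq:tree},
\[
  \Prob_z(V_\tau\cap V_{\tau'}\mid V_\iota)\le w(\iota,\tau)\max\{w(\iota,\tau'),w(\tau,\tau')\}.
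\]
So the covariance of $1_{V_\tau}$ and $1_{V_{\tau'}}$ is nonpositive if $k(\tau,\tau')=0$ and is always at most $w(\iota,\tau)w(\tau,\tau')$. By \eqref{eq:near}, the variance of $X$ is at most $(\mu+\nu)(2+\nu)$.

Suppose finally that $(r_1,\dots,r_{j-1})=\rho$ and $r_j>a_j$. The suspicious candidate $\iota$ is in the bottom block, so there are more than $a_j$ suspicious candidates. None of them merges with $\iota$, by (B). At most $K$ of them share their first $j-K$ letters with $\iota$, since their last letters are all different. Hence $V_\iota$ holds and $X>a_j-K$. Chebyshev's inequality completes the proof.
\end{proof}

To apply the lemma to a critical region we need bounds on the $g_k$. For a measurable $E\subseteq\Z^N$, the \emph{upper IID probability} $\Piid(E)$ is the supremum of $P^N(E)$ over the probability measures $P$ on $\Z$. The \emph{upper exchangeability probability} $\Pexch(E)$ is the supremum of the probabilities of $E$ under the exchangeable measures on $\Z^N$. Considering the empirical distribution of a point of $E$, we see that
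\begin{equation}\label{eq:min}
  N^{-N}\le\Piid(E)\le\Pexch(E)\qquad\text{if }E\ne\emptyset.
\end{equation}

\begin{lemma}\label{lem:count}
Let $G_j=E\times\Z^{j-N}$ with $E\ne\emptyset$. Suppose that either $\epsilon\ge\Piid(E)$ and $K=N$, or $\epsilon\ge\Pexch(E)$ and $K\in[N]$ satisfies $N^K\epsilon\ge1$. If $\beta:=KN/j\le1/12$, then
\[
  g_0\le(1+\beta)\epsilon,
  \qquad
  \sum_{k=1}^{j-K-1}\frac{g_k}{\binom jk}\le18\beta\epsilon.
\]
\end{lemma}

\begin{proof}
We claim that $g_k\le(1+\beta)\epsilon(3N)^{\min(k,K)}$. For $k\ge K$ this follows from $N^K\epsilon\ge1$, which holds in the first case by \eqref{eq:min}. Let $k<K$ and fix a prefix of length $k$ attaining $g_k$.

In the second case, condition on the set of the first $N$ letters. At most $\epsilon N!$ of its orderings lie in $E$, and $(N-k)!$ of its orderings have the given prefix. So $g_k\le\epsilon N^k$.

In the first case, let $P$ put mass $1/N$ on each observation of the prefix and spread the rest evenly over the other $j-k$ observations. Comparing sampling with and without replacement gives
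\[
  \epsilon\ge P^N(E)
  \ge N^{-k}\Bigl(1-\frac kN\Bigr)^{N-k}\frac{(j-k)_{N-k}}{(j-k)^{N-k}}\,g_k
  \ge(eN)^{-k}\Bigl(1-\frac\beta2\Bigr)g_k,
\]
which proves the claim.

Since $\binom jk\ge(j/k)^k$, we have $\sum_{k=1}^K(3N)^k/\binom jk\le\sum_{k\ge1}(3\beta)^k\le4\beta$ and
\[
  \sum_{k=K+1}^{j-K-1}\frac{(3N)^K}{\binom jk}
  \le j(3N)^K\Bigl(\frac{K+1}{j}\Bigr)^{K+1}
  \le(K+1)(6\beta)^K\le(12\beta)^K\le12\beta.
\]
It remains to note that $16(1+\beta)\le18$.
\end{proof}

\section{Conformal probability}
\label{sec:probability}

The \emph{upper conformal probability} of a measurable $E\subseteq\Z^N$ is
\begin{equation}\label{eq:conf}
  \Pconf(E):=\inf\Bigl\{S_0:\ \Prob_z\bigl(\liminf_nS_n\ge1\bigr)=1\text{ for all }z\in E\times\Z^\infty\Bigr\},
\end{equation}
where $S$ ranges over the conformal martingales. This is the definition of \cite{Vovk21} with three changes: feedback is allowed, tags are allowed, and the martingale need not stop at step $N$.

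\begin{theorem}\label{thm:main}
For every measurable space $\Z$, every $N$, and every measurable $E\subseteq\Z^N$,
\[
  \Pconf(E)=\Piid(E).
\]
\end{theorem}

Thus any test of randomness, however it uses the observations and their order, can be replaced by a bet on conformal p-values at odds arbitrarily close to those of the test. Nothing is assumed about the observations after the $N$th.

In the proofs we use the elementary bound
\begin{equation}\label{eq:binom}
  \sum_{k=1}^{n-1}\binom nk^{-1}\le\frac4n.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $S$ is as in \eqref{eq:conf}, Fatou's lemma under $P^\infty$ gives $P^N(E)\le S_0$. So $\Piid(E)\le\Pconf(E)$.

For the converse we may assume that $E\ne\emptyset$ and $\epsilon:=\Piid(E)<1$. Fix $\epsilon'\in(\epsilon,1)$ and $q\in(0,1/64]$, and put $q_i:=4^{1-i}q$. We make one main bet followed by ever cheaper further attempts. All steps are idle except for steps $n_1<n_2<\cdots$, all exceeding $N$. At these steps a sequence is suspicious if its first $N$ elements form a point of $E$, and the quotas are
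\[
  a_{n_1}:=\lceil\epsilon'n_1\rceil,
  \qquad
  a_{n_{i+1}}:=\lceil\sqrt{q_i}\,n_{i+1}\rceil.
\]
We claim that if each $n_i$ is large enough given the earlier ones, then
\begin{equation}\label{eq:induction}
  \Prob_z\bigl((r_1,\dots,r_{n_i})=\rho\bigr)\le q_i/n_i!
\end{equation}
for all $z\in E\times\Z^\infty$ and all paths $\rho$ that miss at each of $n_1,\dots,n_i$. All estimates below are uniform in $z$ and $\rho$.

For $i=1$ write $n:=n_1$. By Lemma~\ref{lem:count} we can apply Lemma~\ref{lem:key} with $K=N$, $\mu=\epsilon n+O(1)$, and $\nu=O(1)$, which gives $\Delta=O(1/n)$. By Lemma~\ref{lem:three}, the probability in \eqref{eq:induction} is at most $\Delta/((n-1)!(n-a_n))=O(1/n)/n!$, as required.

Suppose \eqref{eq:induction} holds for $i$. Write $m:=n_i$ and $n:=n_{i+1}$, and let $\rho$ be a path of length $n$ that misses at $n_1,\dots,n_{i+1}$. Let $G$ and $\iota$ be as in Lemma~\ref{lem:key} and its proof, with $j=n$. Let $P_\tau$ be the probability that the codes of both $\iota$ and $\tau$ begin with $(\rho_1,\dots,\rho_{n-1})$. A miss at step $n$ requires at least $a_n$ suspicious candidates besides $\iota$. By Markov's inequality and Lemma~\ref{lem:three},
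\[
  \Prob_z\bigl((r_1,\dots,r_n)=\rho\bigr)\le\frac{1}{a_n(n-a_n)}\sum_{\tau\in G\setminus\{\iota\}}P_\tau.
\]
Two words that have followed $\rho$ before an idle step $l$ both follow it at that step with conditional probability $1/l$ if their prefixes of length $l$ coincide. Otherwise this probability is at most $1/l^2$, by Lemma~\ref{lem:three} and (B). We split the sum into three parts.
\begin{itemize}
\item Suppose the first $m$ letters of $\tau$ avoid $[m]$. The first $m$ entries of the two codes depend on different tags, and \eqref{eq:induction} applies to both. So $P_\tau\le q_i^2/((n-1)!)^2$, and these $\tau$ contribute at most $q_i^2n/(n-1)!$.
\item There are at most $m^2(n-1)!$ other permutations. Those with $k(\iota,\tau)\le m$ have $P_\tau\le(m!/(n-1)!)^2$ and contribute at most $(m\cdot m!)^2/(n-1)!$.
\item Those with $k(\iota,\tau)=k>m$ number at most $(n-k)!$ and have $P_\tau\le m!\,k!/((n-1)!)^2$. By \eqref{eq:binom}, they contribute at most $4\,m!/(n-1)!$ in total.
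\end{itemize}
As $n\to\infty$ with $m$ fixed,
\[
  n!\,\Prob_z\bigl((r_1,\dots,r_n)=\rho\bigr)
  \le\frac{n(q_i^2n+O(1))}{a_n(n-a_n)}
  \to\frac{q_i^{3/2}}{1-\sqrt{q_i}}\le\frac{q_i}{7}<q_{i+1}.
\]
This proves the claim.

By \eqref{eq:induction}, the probability of missing at all of $n_1,\dots,n_i$ is at most $q_i$. So almost surely one of the steps $n_i$ is a hit. Let $S^{(i)}$ be the martingale equal to $a_{n_i}/n_i$ before step $n_i$ and to the indicator of a hit at $n_i$ from then on. The sum $S:=\sum_iS^{(i)}$ is a conformal martingale satisfying the condition in \eqref{eq:conf}. Its initial value is at most $\epsilon'+2\sqrt q+\sum_i1/n_i$, which can be made arbitrarily close to $\epsilon$.
\end{proof}

\subsection*{Finite horizon}

If a small probability of failure is allowed, we can say how long the martingale needs. The bounds are multiplicative, so they remain meaningful for extremely small critical regions, and they do not depend on $\Z$.

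\begin{theorem}\label{thm:finite}
Let $E\subseteq\Z^N$ be measurable and nonempty, $\delta\in(0,1)$, and $C:=10^5\delta^{-3}$. Suppose one of the following holds:
\begin{itemize}
\item[(a)] $\epsilon\ge\Piid(E)$ and $n\ge CN^2$;
\item[(b)] $\epsilon\ge\Pexch(E)$ and $n\ge CKN$, where $K\in[N]$ satisfies $N^K\epsilon\ge1$;
\item[(c)] $\epsilon\ge\Pexch(E)$ and $n=N\ge C/\epsilon$.
\end{itemize}
Then there is a conformal martingale with $S_0\le(1+\delta)\epsilon$ and
\[
  \Prob_z(S_n\ge1)\ge1-\delta\qquad\text{for all }z\in E\times\Z^\infty.
\]
\end{theorem}

Part (c) says that, at a fixed significance level and for large $N$, every permutation test is reproduced almost exactly at step $N$ itself. Part (b) shows how the horizon grows as the level decreases: $K$ is about $\ln(1/\epsilon)/\ln N$.

\begin{proof}
Put $\eta:=\delta/4$. If $\epsilon\ge1-\eta$, take $S:=1$. Otherwise we choose $T$, $\lambda$, and $\gamma$ as follows.

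In case (a) put $K:=N$. In cases (a) and (b), let $T$ be the least positive integer with $\lambda:=((1-\eta)/\epsilon)^{1/T}\le4N$, and put $\gamma:=2KN/n$. Then $T\le K$, and $\lambda>\sqrt{4N}\ge2$ if $T>1$. In case (c) put $K:=T:=1$, $\lambda:=(1-\eta)/\epsilon$, and $\gamma:=1/(N\epsilon)$. In all cases $\gamma\le2/C$ and $K\lambda/j\le4\gamma$ for $n-T<j\le n$.

For these $j$ let $a_j:=\lceil j/\lambda\rceil$ and $G_j:=E\times\Z^{j-N}$, and let the other steps be idle. Below, $b_i$ and $c_j$ refer to the pattern without misses. The martingale starts from $1/c_n$ and stakes everything on a hit at each of the $T$ steps, so $S_n=1$ unless there is a miss. Since $c_n\ge\lambda^T\prod_j(1+\lambda/j)^{-1}\ge\lambda^T(1-4\gamma)$,
\[
  S_0\le\frac{\epsilon}{(1-\eta)(1-4\gamma)}\le(1+\delta)\epsilon.
\]

Put $\ell_j:=\epsilon c_j\le(1-\eta)2^{j-n}$, and note that $jc_{j-1}=a_jc_j$. In Lemma~\ref{lem:key} we can take
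\[
  \mu=(1+\gamma)\ell_ja_j,\qquad\nu=18\gamma\ell_ja_j.
\]
This follows from Lemma~\ref{lem:count} in cases (a) and (b), and from $g_0\le\epsilon$, $g_k\le1$, and \eqref{eq:binom} in case (c). The condition on the $b_i$ is vacuous in case (c), and otherwise follows from $b_i\ge n/(8N)$ for $i\ge n/2$. As $K/a_j\le4\gamma$, the probability that the first miss occurs at step $j$ is at most
\[
  \Delta\le\frac{(1+19\gamma)\ell_j\cdot26\gamma}{(\eta-23\gamma)^2}\le\frac{208\gamma\ell_j}{\eta^2}.
\]
The sum over $j$ is at most $416\gamma/\eta^2<\delta$.
\end{proof}

\begin{remark}
The martingale in case (c) is easy to compute. At an idle step the last element of an ordering can be read directly from its position. So the $N$ candidates are found in polynomial time, and the test is evaluated $N$ times. We make no such claim for our other schemes.
\end{remark}

\subsection*{Optimality of the horizon}

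The orders $N^2$ and $KN$ in Theorem~\ref{thm:finite} cannot be improved.

\begin{proposition}\label{prop:lower}
For $1\le K<N$ there are a finite $\Z$ and $E\subseteq\Z^N$ with $\Pexch(E)=1/(N)_K$ and the following property. If $n\ge N$ and a conformal martingale satisfies $\Prob_z(S_n\ge1)\ge1/2$ for all $z\in E\times\Z^\infty$, then
\[
  S_0\ge\frac12\binom nK^{-1}\ge\frac12\Bigl(\frac{KN}{e^2n}\Bigr)^K\Pexch(E).
\]
\end{proposition}

For $n\le KN/(2e^2)$ the loss is thus exponential in $K$. The case $K=N-1$ applies to part (a), since $\Piid\le\Pexch$.

\begin{proof}
Let $\Z$ consist of the elements of $[K]$ and the permutations of $[K]$. Let $E$ consist of the sequences $(\pi(1),\dots,\pi(K),\pi,\dots,\pi)$ of length $N$, where $\pi$ is a permutation. Exactly $(N-K)!$ of the $N!$ rearrangements of a point of $E$ lie in $E$, which gives $\Pexch(E)$.

Choose $\pi$ uniformly at random and let $z:=(\pi(1),\dots,\pi(K),\pi,\pi,\dots)$. The first $K$ observations are exchangeable, so $\Expect S_K=S_0$. Lemma~\ref{lem:speed} gives $1/2\le\Expect S_n\le\binom nKS_0$. Finally, $\binom nK\le(en/K)^K$ and $(N)_K\ge(N/e)^K$.
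\end{proof}

\section{Infinite horizon}
\label{sec:infinite}

So far each martingale has reproduced one test at one level. We now follow a whole sequence of tests at all levels. A \emph{p-variable} on $\Z^N$ is a measurable $f:\Z^N\to[0,1]$ with $\Piid(\{f\le\epsilon\})\le\epsilon$ for all $\epsilon>0$.

\begin{theorem}\label{thm:anytime}
Let $N_1\ge2$ and $N_{i+1}\ge2N_i$, and let $f_i$ be a p-variable on $\Z^{N_i}$. There is a conformal martingale with $S_0=1$ such that for every $z\in\Z^\infty$, $\Prob_z$-almost surely, for all large $i$ and all $n\in[22N_i^2,22N_{i+1}^2]$,
\begin{align}
  \ln S_n&\ge-\ln f_i(z_1,\dots,z_{N_i})-O(\ln N_1+\dots+\ln N_i),\label{eq:any1}\\
  \ln S_n&\ge-\tfrac12\ln f_i(z_1,\dots,z_{N_i})-O(i).\label{eq:any2}
\end{align}
The implied constants are absolute.
\end{theorem}

For example, suppose we have a p-variable $f^{(N)}$ for every $N$, such as the reciprocal of an e-process \cite{RRLK} truncated at 1. Put $f_i:=\min(1,N_i\min_{N\le N_i}f^{(N)})$. With $N_i:=2^i$, inequality \eqref{eq:any1} gives, for all large $n$,
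\[
  \ln S_n\ge\max_{N\le\sqrt n/10}\bigl(-\ln f^{(N)}\bigr)-O(\ln^2n).
\]
With $N_i:=2^{2^i}$ the loss is $O(\ln n)$ and the maximum is over $N\le n^{1/4}/3$.

\begin{proof}[Proof of Theorem~\ref{thm:anytime}]
Round $i$ consists of the \emph{active} steps $j=20N_i^2+2t$, $t=1,\dots,N_i^2$, and ends early at its first miss. The quota at an active step is $j/2$, and all other steps are idle.

After $s$ hits in the current round, the gambler forecasts another hit with probability $(s+1)/(s+2)$. Let $v$ be the product of the probabilities forecast for the actual outcomes of the active steps so far. Let $c$ be the current value of $c_j$, which doubles at each active step. Then $S:=cv$ is a conformal martingale. At an active step $j$ of round $i$, with $c$, $v$, and $s$ taking their values before the step, declare a sequence suspicious if
\[
  f_i\le\frac{u}{32c},\qquad\text{where }u:=\frac{v}{i^2(s+1)}\le1.
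\]

Suppose the actual sequence is suspicious. Lemma~\ref{lem:count} applies with $K=N=N_i$ and $\beta\le1/20$, so we can take $\mu+\nu\le ju/16$ in Lemma~\ref{lem:key}. The condition on the block sizes holds as $b_l\ge l/2$. Since $2+\nu\le j$ and $a_j-K-\mu-\nu\ge j/4$, we get $\Delta\le u$.

Now $v=W/(s+1)$, where $W$ is the forecast probability of the earlier rounds, and the values of $W$ sum to 1 over all outcomes of those rounds. So the sum of $u$ over all patterns leading to an active step of round $i$ is at most $\sum_{s\ge0}i^{-2}(s+1)^{-2}\le2/i^2$. By the Borel--Cantelli lemma, almost surely only finitely many rounds end in a miss at which the actual sequence is suspicious.

Consider any later round $i$, and let $c$ and $v$ now denote the values at its end. We have
\begin{equation}\label{eq:end}
  c\ge\frac{v}{16i^2f_i}.
\end{equation}
If the round ends in a miss, this holds because the sequence was not suspicious, and the last step doubled $c$ and divided $v$ by $s+2$. Otherwise $c\ge2^{N_i^2}\ge N_i^{N_i}\ge1/f_i$ by \eqref{eq:min}.

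Let $R_l\le N_l^2$ be the number of hits in round $l$. Then $v\ge\prod_{l\le i}(R_l+2)^{-2}$, and \eqref{eq:end} gives \eqref{eq:any1} at the end of the round. Since $(R+2)^2\le17\cdot2^{R/3}$, we also have $v\ge17^{-i}c^{-1/3}$. With \eqref{eq:end}, this gives
\[
  cv\ge17^{-i}c^{2/3}\ge17^{-3i/2}(16i^2f_i)^{-1/2},
\]
which is \eqref{eq:any2}. Finally, during the next round the capital equals its starting value times $2^s/(s+1)$ or $2^{s+1}/((s+1)(s+2))$ for some $s\ge0$, and these factors are at least $2/3$.
\end{proof}

We can now say exactly which alternatives conformal martingales detect. They are all those that could be detected by looking at the entire infinite sequence.

\begin{corollary}\label{cor:singular}
Let $\Z$ be a standard Borel space and $Q$ a probability measure on $\Z^\infty$. Some conformal martingale tends to infinity almost surely under $Q$ if and only if $Q$ is singular with respect to every exchangeable probability measure.
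\end{corollary}

\begin{proof}
If $S$ is such a martingale, the set $\{z:\Prob_z(S_n\to\infty)=1\}$ has $Q$-probability 1. It is null under each exchangeable measure, since nonnegative martingales converge.

The converse uses a classical minimax argument \cite{Kraft}. Identify $\Z$ with a Borel subset of $[0,1]$. The exchangeable measures $P$ on $[0,1]^\infty$ form a weakly compact convex set. Each is singular with respect to $Q$, since its restriction to $\Z^\infty$ is invariant under permutations. So for each $P$ the supremum of $\Expect_Q\phi-\Expect_P\phi$ is 1, where $\phi$ ranges over the continuous $[0,1]$-valued functions of finitely many coordinates. By Sion's minimax theorem \cite{Sion}, for each $\epsilon>0$ a single $\phi$ makes this difference at least $1-\epsilon/2$ for all $P$. The event $E:=\{\phi>1/2\}$ then has $Q(E)\ge1-\epsilon$ and $\Piid(E)\le\epsilon$.

Take such events $E_i\subseteq\Z^{N_i}$ for $\epsilon=2^{-i^2}$, increasing the $N_i$ if necessary. Let $f_i$ be $2^{-i^2}$ on $E_i$ and 1 elsewhere. Almost surely under $Q$, all but finitely many $E_i$ happen, and \eqref{eq:any2} shows that $S_n\to\infty$.
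\end{proof}

\section{Rate of growth}
\label{sec:growth}

The long horizon in Proposition~\ref{prop:lower} is caused by evidence that concerns the order of much earlier observations. For many alternatives there is little evidence of this kind, and the capital can grow at the full exponential rate without delay.

Fix a probability measure $Q$ on $\Z^\infty$, and let $Q_n$ be its marginal on $\Z^n$. For $0\le k<n$, let $Q_{k,n}$ be the average of $Q_n$ over the permutations of the positions $k+1,\dots,n$, and put
\[
  L_{k,n}:=\frac{\mathrm{d}Q_n}{\mathrm{d}Q_{k,n}},
  \qquad
  I_{k,n}:=\ln\binom nk+\ln L_{k,n}.
\]
We choose a version of $L_{k,n}$ whose average over those permutations is 1 everywhere. The ratio $L_n:=L_{0,n}$ is the log-optimal e-variable for testing the exchangeability of a batch of $n$ observations against $Q$ \cite{Vovk23,Koning}. In this section ``almost surely'' refers to $Q$ and the random numbers.

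\begin{theorem}\label{thm:growth}
\begin{itemize}
\item[(i)] For every conformal martingale, almost surely, $S_n\le n^3e^{I_{k,n}}S_k$ for all large $n$ and all $k<n$.
\item[(ii)] Suppose that, almost surely, $I_{k,n}\ge h^*(n-k)-o(n)$ uniformly in $k<n$. Then for every $h<h^*$ some conformal martingale has $\liminf_nn^{-1}\ln S_n\ge h$ almost surely.
\end{itemize}
\end{theorem}

The two parts match. Call $Q$ \emph{regular} if, for some continuous $d:[0,1]\to\R$, almost surely $n^{-1}\ln L_{k,n}-d(k/n)\to0$ uniformly in $k$. For a regular $Q$, the supremum of the exponential rates attainable by conformal martingales is
\begin{equation}\label{eq:capacity}
  h^*=\inf_{0\le s<1}\frac{d(s)+H(s)}{1-s},
  \qquad
  H(s):=-s\ln s-(1-s)\ln(1-s).
\end{equation}
Indeed, (ii) applies to this $h^*$. Conversely, let $M:=\limsup_nn^{-1}\ln S_n$. Part (i) with $k=0$ gives $M\le d(0)$, and with $k=\lfloor sn\rfloor$ it gives $M\le sM+d(s)+H(s)$. So $M\le h^*$.

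\begin{proof}[Proof of Theorem~\ref{thm:growth}]
(i) Under $Q_{k,n}$, Lemma~\ref{lem:speed} gives $\Expect(S_n/S_k)\le\binom nk$, where $0/0:=0$. Hence under $Q$ the mean of $e^{-I_{k,n}}S_n/S_k$ is at most 1. Apply Markov's inequality and the Borel--Cantelli lemma.

(ii) We may assume $h>0$. All steps are active, except that a miss at step $t$ makes the steps $t+1,\dots,2^t$ idle. At an active step $j$ let $a_j:=\lceil je^{-h}\rceil$ and
\[
  G_j:=\bigl\{e^{I_{k,j}}\ge j^3c_{j-1}/c_k\text{ for all }k=0,\dots,j-8\bigr\}.
\]
By Markov's inequality, $g_k\le j^{-3}\binom jkc_k/c_{j-1}$. So for large $j$, Lemma~\ref{lem:key} applies with $K=7$ and $\mu+\nu\le1/j$, and $\Delta=O(j^{-3})$. All misses before an active step $j$ occur before step $\log_2j$, so at most $j$ patterns make step $j$ active. By the Borel--Cantelli lemma, there are almost surely only finitely many misses at which the actual sequence is suspicious.

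Next we show that, almost surely, the actual sequence is suspicious at all sufficiently late active steps. There are $o(\ln j)$ misses before step $j$, and the factors $i/b_i$ at misses are bounded. So $c_{j-1}/c_k\le je^{h(j-k)}$ for large $j$, and it suffices to check that
\[
  I_{k,j}\ge hm+4\ln j\qquad\text{whenever }m:=j-k\ge8.
\]
For $m\ge je^{-h-1}$ this follows from the assumption and $h<h^*$. For smaller $m$, note that $Q(L_{k,j}\le j^{-3})\le j^{-3}$, so almost surely $L_{k,j}>j^{-3}$ for all large $j$ and all $k<j$. The function $m(\ln(j/m)-h)$ is increasing for $m\le je^{-h-1}$. Therefore
\[
  I_{k,j}-hm\ge8\bigl(\ln(j/8)-h\bigr)-3\ln j\ge4\ln j
\]
for large $j$.

Thus there are almost surely finitely many misses, and $r_j\le\lceil je^{-h}\rceil$ from some step on. Let $S^{(t)}$ start from 1 and stake everything on this inequality at each step $j\ge t$. Then $S:=\sum_{t\ge1}S^{(t)}/(t(t+1))$ has the required rate.
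\end{proof}

In particular, conformal martingales match the best batch tests against Markov alternatives. No homogeneity or ergodicity is needed, so independent observations with drifting distributions are included.

\begin{corollary}
Let $Q$ be the distribution of a Markov chain on $\Z$ with arbitrary time-dependent transition kernels, and suppose that $n^{-1}\ln L_n\to d\in\R$ almost surely. Then the supremum of the exponential rates attainable by conformal martingales is $d$.
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:growth}(i) with $k=0$. For the lower bound, let $1\le k<n$. Let $Q'_k$ and $Q'_{k,n}$ be the averages of $Q_k$ and $Q_{k,n}$ over the permutations of the first $k-1$ positions, and put $L'_k:=\mathrm{d}Q_k/\mathrm{d}Q'_k$. By the Markov property, $Q_{k,n}$ and $Q'_{k,n}$ are obtained from $Q_k$ and $Q'_k$ by applying the same kernel, which depends only on $z_k$. So $\mathrm{d}Q_n/\mathrm{d}Q'_{k,n}=L_{k,n}L'_k$. The measure $Q'_{k,n}$ is the average of $Q_n$ over a subgroup of index $k\binom nk$, so $Q'_{k,n}\le k\binom nkQ_{0,n}$. Hence $L_n\le ke^{I_{k,n}}L'_k$ almost surely.

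The ratio $L_k/L'_k=\mathrm{d}Q'_k/\mathrm{d}Q_{0,k}$ is symmetric in the first $k-1$ positions, and so has the same distribution under $Q_k$ as under $Q'_k$. It is therefore below $n^{-3}$ with probability at most $n^{-3}$. By the Borel--Cantelli lemma, almost surely, for all large $n$ and uniformly in $k$,
\[
  I_{k,n}\ge\ln L_n-\ln L_k-4\ln n=d(n-k)-o(n).
\]
Since also $I_{0,n}=\ln L_n$, Theorem~\ref{thm:growth}(ii) applies with $h^*=d$.
\end{proof}

\section{Conclusion}

With feedback and random tags, conformal martingales reproduce every finite-horizon test of randomness at its exact significance level, in every observation space. The only price is time, and Lemma~\ref{lem:speed} accounts for it, both in the worst case (Theorem~\ref{thm:finite} and Proposition~\ref{prop:lower}) and for individual regular alternatives (formula \eqref{eq:capacity}).

Several questions remain. We have not optimized the dependence on $\delta$ in Theorem~\ref{thm:finite}. Schemes with many active steps may need exponential time to find their candidates, and computationally efficient versions would be valuable. It would also be interesting to know which other online compression models \cite{Book} admit an analogue of Theorem~\ref{thm:main}.

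\appendix
\section{Conformal martingales without feedback}
\label{sec:nofeedback}

Tags and an unlimited horizon are not enough for Theorem~\ref{thm:main}. In this appendix $A_n$ may use the tags but not the past p-values.

\begin{proposition}
Let $2\le m\le N$ and $\Z:=[0,1]\times\N$. There is $E\subseteq\Z^N$ with $\Pexch(E)\le1/m$ such that every conformal martingale without feedback satisfies, for some $z\in E\times\Z^\infty$,
\[
  \Prob_z\Bigl(\sup_nS_n\ge1\Bigr)\le S_0+\sqrt{\frac{m}{2(N-m+1)}}.
\]
\end{proposition}

For fixed $m$ and large $N$, such martingales therefore need an initial capital close to 1 to succeed on $E$ with high probability. With feedback, a capital close to $1/m$ suffices already at step $N$, by Theorem~\ref{thm:finite}(c).

\begin{proof}
Write $z_i=(y_i,t_i)$. Let $E$ be the event that $t_1,\dots,t_N$ have a common value $t\in\{m,\dots,N\}$ and $|\{i\le t:y_i\ge y_t\}|\le t/m$. Then $\Pexch(E)\le1/m$.

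Under $P_t$, let all $t_i$ equal $t$ and let the $y_i$ be IID uniform. The p-values then have the uniform distribution $U$ on $[0,1]^\infty$. Let $D_t$ be their density with respect to $U$ under $P_t(\cdot\mid E)$. We have $D_t\le1/P_t(E)\le2m$.

Without feedback, $p_n$ is determined by the set $\{x_1,\dots,x_{n-1}\}$ together with $x_n$ and $\theta_n$. By Proposition~\ref{prop:validity}, $(p_1,\dots,p_{t-1})$ is then independent of $(1_E,p_t,p_{t+1},\dots)$ under $P_t$, so $D_t$ is a function of $p_t,p_{t+1},\dots$. The event $E$ is independent of the set $\{x_1,\dots,x_t\}$ together with everything after step $t$, so $\Expect_U(D_t\mid p_{t+1},p_{t+2},\dots)=1$. The functions $D_t-1$ are therefore orthogonal in $L^2(U)$, each with squared norm at most $2m$.

Choose $t$ uniformly from $\{m,\dots,N\}$ and $z$ from $P_t(\cdot\mid E)$. The density of the p-values is within $\sqrt{2m/(N-m+1)}$ of 1 in $L^2(U)$. So the probability of any event determined by them exceeds its $U$-probability by at most half this amount. By Ville's inequality, $U(\sup_nS_n\ge1)\le S_0$.
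\end{proof}

\end{document}
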